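# AVERAGE EXPONENTIAL TESTS WITHOUT STOCHASTIC EQUICONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the statistic $\int\exp(\lambda\,\mathrm{LM}_T(\tau)/2)\,dJ(\tau)$, which is used when a nuisance parameter $\tau$ is absent under the null hypothesis. The first part treats iid scores with a square integrable envelope and a nonrandom normalization. We identify a constant $\Lambda$, given by a formula in the weak limits of the scores, with the following property. If $\lambda\Lambda<1$, the statistic has its usual limit distribution for every weight $J$. If $\lambda\Lambda>1$, it grows exponentially for some $J$. The constant is zero exactly when the scores are totally bounded in $L^2$. In that case neither an entropy condition nor stochastic equicontinuity is needed.

The second part treats the heteroskedasticity-robust LM statistic in a stationary linear regression with martingale difference errors and absolutely regular regressors. Under second moment and nonsingularity conditions, total boundedness of the added regressors yields the limit distribution and the validity of simulated critical values, for every $\lambda$ and $J$. No mixing rate is required. Examples show that the LM, likelihood ratio, and Wald versions need not be asymptotically equivalent in this generality.

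## 1. INTRODUCTION

This paper asks whether average exponential tests need stochastic equicontinuity. Andrews (1993, Sec. 2) gives three conditions for weak convergence of an empirical process: total boundedness, finite dimensional (fidi) convergence, and stochastic equicontinuity. The third is the difficult one, and the second half of his paper is devoted to entropy conditions that imply it. In his Section 3.3, the same three conditions serve for the supremum test of Davies (1977) and for the optimal tests of Andrews and Ploberger (1994). The Lagrange multiplier (LM) version of the latter is a multiple of

$$\int\exp\big(\lambda\,\mathrm{LM}_T(\tau)/2\big)\,dJ(\tau),\qquad\lambda=c/(1+c).\tag{1.1}$$

Here $c\in(0,\infty]$ indexes the size of the alternatives of interest, and $J$ is a probability measure, which we call a weight.

We show that, for iid scores with a square integrable envelope and a nonrandom normalization, the third condition can be deleted. Total boundedness is necessary and sufficient for (1.1) to have its usual limit for all $\lambda>0$ and all $J$. For a class that is not totally bounded, we find the exact value $1/\Lambda$ of $\lambda$ beyond which some weight makes the statistic diverge. This value is not determined by the covariance function. It can lie inside the range $(0,1)$ used in practice, where the Gaussian limit is finite for every weight. We then extend the sufficiency of total boundedness to feasible tests in linear time series regression.

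The earlier treatments that we know rely on convergence of the score process uniformly in $\tau$. Andrews and Ploberger (1994) assume it. Song, Kosorok, and Fine (2009) and Hill (2015) use it for semiparametric versions and for a related average test, respectively. The closest predecessor of our regression theorem is Hansen (1996), who introduced the simulated critical values used below. He assumes a polynomial rate of absolute regularity, more than four moments, and a Hölder condition in a finite dimensional $\tau$. For the exponential LM test, we remove the rate, use second moments, and replace the Hölder condition by total boundedness. Unlike his results, ours do not cover supremum or Wald tests, and Example 3 shows that the Wald version can fail.

Several tools are borrowed. Cremers and Kadelka (1986) obtain limits of integral functionals from fidi convergence and uniform integrability, and Lemma 1 below is a version of their result. The work here lies in deciding when the integrability holds. Averaging an exponential inequality over a nonrandom weight is the PAC-Bayesian device of McAllester (1999). Lemma 2 combines the method of mixtures (see de la Peña, Klass, and Lai (2004)) with an inequality of Bercu and Touzi (2008) and Delyon (2009). Our limit pairs are Young measures (see Valadier (1990)), used in the spirit of Aldous (1977). The divergence mechanism resembles that of Derrida's (1981) random energy model.

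Section 2 defines $\Lambda$. Section 3 gives the results for iid scores, Section 4 treats regression, and Section 5 concludes. Proofs are collected in an Appendix.

## 2. EXPONENTIAL AVERAGES AND LIMIT PAIRS

Let $\mathcal T$ be a measurable space and let $\mathcal M=\{m(\cdot,\tau):\tau\in\mathcal T\}$ be a class of functions from $R^k$ to $R^s$. Write $|\cdot|$ for the Euclidean norm, and "wp→1" for "with probability tending to one." Define

$$\nu_T(\tau)=T^{-1/2}\sum_{t=1}^Tm(W_t,\tau),\qquad A_T(\lambda,J)=\int\exp\Big(\frac\lambda2|\nu_T(\tau)+\Delta_T(\tau)|^2\Big)dJ(\tau).\tag{2.1}$$

For the LM statistic, $m$ is the score standardized by the population information matrix. The remainder $\Delta_T$ leaves room for estimating the parameters that are identified under the null. It may be zero.

**ASSUMPTION A:**

(i) $W,W_1,W_2,\dots$ are iid with distribution $P$.

(ii) $m$ is jointly measurable, $Em(W,\tau)=0$, and $|m(\cdot,\tau)|\le\bar M(\cdot)$ for all $\tau$, where $E\bar M^2(W)<\infty$.

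(iii) $\Delta_T$ is jointly measurable, $\sup_\tau|\Delta_T(\tau)|$ is bounded by an $O_p(1)$ random variable, and $\Delta_T(\tau)\to_p0$ for each $\tau$.

Let $\{b_i\}$ be an orthonormal basis of $L^2(P)$ and let $\{N_i\}$ be iid $N(0,1)$. The series $\nu(\tau)=\sum_iN_i\,E[m(W,\tau)b_i(W)]$ defines a jointly measurable Gaussian process with the covariance function of $\nu_T$. Its sample paths may be unbounded. The candidate limit of $A_T(\lambda,J)$ is

$$A(\lambda,J)=\int\exp\big(\lambda|\nu(\tau)|^2/2\big)\,dJ(\tau).\tag{2.2}$$

**DEFINITION:** A random vector $(W,\xi)$ is a *limit pair* of $\mathcal M$ if $(W,m(W,\tau_n))\to_d(W,\xi)$ for some sequence $\{\tau_n\}$ in $\mathcal T$.

Although each $m(W,\tau_n)$ is a function of $W$, the limit $\xi$ need not be. If the functions oscillate ever more rapidly, $\xi$ remains random given $W$. The next two constants measure this residual randomness.

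**DEFINITION:** With the outer suprema taken over all limit pairs,

$$\Lambda=\sup_{(W,\xi)}\ \sup_{\theta\ne0}\ \frac2{|\theta|^2}\,E\log E\big(e^{\theta'\xi}\mid W\big),\qquad\chi^2=\sup_{(W,\xi)}\ \sup_{|u|=1}\ E\,\mathrm{Var}(u'\xi\mid W).\tag{2.3}$$

Heuristically, $\Lambda$ arises as follows. Suppose $J$ is spread over many late terms of $\{\tau_n\}$. Given the sample, the values $m(W_t,\tau)$ then behave under $J$ like independent draws from the laws of $\xi$ given $W=W_t$. Hence $\int\exp(\theta'\sum_tm(W_t,\tau))\,dJ$ is close to $\prod_tE(e^{\theta'\xi}\mid W=W_t)$. Since $\lambda|\nu_T|^2/2\ge\sqrt T\,\theta'\nu_T-T|\theta|^2/(2\lambda)$, the statistic should explode when $\lambda\Lambda>1$. The next section shows that it does, and that nothing goes wrong when $\lambda\Lambda<1$.

## 3. THE CRITICAL EXPONENT

### 3.1. Results

**THEOREM 1:** *Suppose Assumption A holds and $\lambda>0$.*

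*(a) If $\lambda\Lambda<1$, then $A_T(\lambda,J_T)=O_p(1)$ for every nonrandom sequence of weights $\{J_T\}$. Moreover, for every weight $J$, $A(\lambda,J)<\infty$ a.s. and $A_T(\lambda,J)\to_dA(\lambda,J)$.*

*(b) If $\lambda\Lambda>1$, there are a countably supported weight $J$ and a constant $a>0$ such that $A_T(\lambda,J)\ge e^{aT}$ wp→1.*

**THEOREM 2:** *Suppose Assumption A holds and $\lambda>0$.*

*(a) $\chi^2\le\Lambda\le E\bar M^2(W)$.*

*(b) The following are equivalent: $\Lambda=0$; $\chi=0$; $\mathcal M$ is totally bounded in $L^2(P)$.*

*(c) If $\lambda\chi^2<1$, then $A(\lambda,J)<\infty$ a.s. for every $J$. If $\lambda\chi^2\ge1$, there is a weight $J$ for which $A(\lambda,J)=\infty$ a.s. and $A_T(\lambda,J)\to_p\infty$.*

These theorems immediately give the following.

**COROLLARY:** *Under Assumption A, $A_T(\lambda,J)\to_dA(\lambda,J)<\infty$ for all $\lambda>0$ and all $J$ if and only if $\mathcal M$ is totally bounded in $L^2(P)$.*

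**COMMENTS:** 1. There are two thresholds. The Gaussian limit can break down from $\lambda=1/\chi^2$ on, and the statistic can break down beyond $\lambda=1/\Lambda$. Between them, examining the limit gives no warning of failure.

2. By Theorem 2(a), the usual limit holds for $\lambda<1/E\bar M^2(W)$ with no restriction on the size of $\mathcal M$.

3. The map $\tau\mapsto m(\cdot,\tau)$ is measurable into the separable space $L^2(P)$, so the image of any weight is tight. Thus, for every $J$ and $\varepsilon>0$, one can delete a set of $J$-measure less than $\varepsilon$, depending on $P$, and obtain a totally bounded class. The usual limit then holds for all $\lambda$.

4. Let $v>\Lambda$, and take $J_T$ uniform on a nonrandom grid of $n_T$ points. Theorem 1(a) with $\lambda=1/v$ bounds the maximum of $|\nu_T|^2$ over the grid by $2v\log n_T+O_p(1)$, however large $n_T$ is.

5. The "if" part of the Corollary extends to strictly stationary $m$-dependent data, with $\nu$ having the long-run covariance function. Split the sample into $m+1$ iid subsamples. Then $|\nu_T|^2$ is at most the sum of the squared norms of their empirical processes. Theorem 1(a) and Hölder's inequality give $A_T(\lambda,J)=O_p(1)$ for all $\lambda$, and Lemma 1 applies.

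### 3.2. An Example

**EXAMPLE 1:** Andrews (1993, Sec. 2) uses indicators of arbitrary Borel sets to show that stochastic equicontinuity can fail. Consider the corresponding testing problem. Under the null, $W$ is uniform on $[0,1]$. Under the alternative, its density is proportional to $\exp(\beta\,1(w\in\tau))$. Here $\tau$ is any finite union of intervals with total length $p\in(0,1/2]$. Then $\mathrm{LM}_T(\tau)=\nu_T(\tau)^2$, with

$$m(w,\tau)=\frac{1(w\in\tau)-p}{\sqrt{p(1-p)}}.$$

In every limit pair, $\xi$ is a standardized Bernoulli($p$) variable. By Jensen's inequality, $E\log E(e^{\theta\xi}\mid W)\le\log Ee^{\theta\xi}$, with equality when $\xi$ is independent of $W$. Independence is attained by $\tau_n=\{w:nw-\lfloor nw\rfloor<p\}$. Hence $\chi=1$.

Put $\ell_p=\log((1-p)/p)$. For $p<1/2$, the inequality of Kearns and Saul (1998) (see Berend and Kontorovich (2013)) states that

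$$pe^{x(1-p)}+(1-p)e^{-xp}\le\exp\big((1-2p)x^2/(4\ell_p)\big)\quad\text{for all real }x.$$

Equality holds at $x=2\ell_p$. Therefore

$$\Lambda=\frac{1-2p}{2p(1-p)\ell_p}\quad\text{for }p<\tfrac12,\qquad\Lambda=1\quad\text{for }p=\tfrac12.\tag{3.1}$$

So (1.1) has its usual limit for every $J$ when $c<c^*=1/(\Lambda-1)$, and diverges for some $J$ when $c>c^*$. For $p=.15$, $c^*\approx1.72$. For $p=.05$, $c^*\approx.45$. For $p=1/2$, every finite $c$ is allowed, while $c=\infty$ is not, by Theorem 2(c).

The likelihood ratio (LR) statistic behaves differently. Chernoff's bound gives $P(\mathrm{LR}_T(\tau)>x)\le2e^{-x/2}$, so $E\exp(\lambda'\mathrm{LR}_T(\tau)/2)$ is bounded uniformly in $T$ and $\tau$ for each $\lambda'<1$. By Lemma 1, the exponential LR statistic converges to $A(\lambda,J)$ for every finite $c$ and every $J$. Thus, for $c^*<c<\infty$ and some $J$, the LR version converges and the LM version diverges.

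## 4. TIME SERIES REGRESSION

### 4.1. Results

We now allow for dependence and for an estimated covariance matrix. The problem is to test $\beta=0$ in

$$Y_t=X_t'\delta+h(Z_t,\tau)'\beta+U_t,\tag{4.1}$$

where $h$ is $R^s$-valued and $X_t$ is a function of the random vector $Z_t$. This covers Examples 3 and 4 of Andrews (1993) when the null regression is linear. The data satisfy

$$Y_t=X_t'\delta_0+T^{-1/2}g(Z_t)+U_t,\qquad Eg^2(Z_t)<\infty,$$

where the law of $\{(U_t,Z_t)\}$ does not depend on $T$. The null hypothesis is $g=0$, and in that case $Z_t$ may contain lags of $Y_t$.

Let $\tilde h_t(\tau)=h(Z_t,\tau)-\Gamma(\tau)X_t$ be the residual from the population regression on $X_t$. Let $V(\tau)=EU_t^2\tilde h_t(\tau)\tilde h_t(\tau)'$.

**ASSUMPTION B:**

(i) $\{(U_t,Z_t):t\in\mathbb Z\}$ is strictly stationary and ergodic, and $E(U_t\mid\mathcal F_{t-1})=0$, where $\mathcal F_{t-1}=\sigma(Z_j,\,j\le t;\ U_j,\,j<t)$.

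(ii) The absolute regularity coefficients $\beta_Z(q)$ of $\{Z_t\}$ tend to zero.

(iii) $h$ is jointly measurable and $1+|X_t|+|h(Z_t,\tau)|\le H(Z_t)$ for all $\tau$, where $E(1+U_t^2)H^2(Z_t)<\infty$.

(iv) $EX_tX_t'$ is nonsingular, and $V(\tau)\ge\kappa I_s$ for all $\tau$ and some $\kappa>0$.

**ASSUMPTION C:** $\{h(\cdot,\tau):\tau\in\mathcal T\}$ is totally bounded in $L^2$ of the law of $Z_t$.

Let $\hat U_t$ and $\hat h_t(\tau)$ be the least squares residuals of $Y_t$ and $h(Z_t,\tau)$ on $X_t$. With $^+$ denoting the Moore–Penrose inverse, put

$$S_T=T^{-1/2}\sum_t\hat U_t\hat h_t,\qquad\hat V_T=T^{-1}\sum_t\hat U_t^2\hat h_t\hat h_t',\qquad\mathrm{LM}_T=S_T'\hat V_T^+S_T.\tag{4.2}$$

All three depend on $\tau$. Following Hansen (1996), define $\mathrm{LM}_T^*$ by replacing $S_T$ with $S_T^*=T^{-1/2}\sum_te_t\hat U_t\hat h_t$, where the $e_t$ are iid $N(0,1)$ and independent of the data.

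Let $\nu$ be the Gaussian process of Section 2 for $W_t=(U_t,Z_t)$ and $m(W_t,\tau)=V(\tau)^{-1/2}U_t\tilde h_t(\tau)$. Let $\mu(\tau)=V(\tau)^{-1/2}E\tilde h_t(\tau)g(Z_t)$.

**THEOREM 3:** *Suppose Assumption B holds.*

*(a) Under Assumption C, for every $\lambda>0$ and every $J$,*

$$\int e^{\lambda\mathrm{LM}_T(\tau)/2}dJ(\tau)\ \to_d\ \int e^{\lambda|\nu(\tau)+\mu(\tau)|^2/2}dJ(\tau)<\infty.$$

*(b) Under Assumption C, for every $\lambda>0$ and every $J$, the conditional law of $\int e^{\lambda\mathrm{LM}_T^*/2}dJ$ given the data converges weakly in probability to the law of $A(\lambda,J)$, which has no atoms. Hence the test based on its $1-\alpha$ quantile has null rejection probability tending to $\alpha$.*

*(c) Suppose $g=0$, $E(U_t^2\mid Z_t)>0$ a.s., and Assumption C fails. Then $\int e^{\lambda\mathrm{LM}_T/2}dJ\to_p\infty$ for some $J$ and some $\lambda$, which may exceed one.*

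**COMMENT:** The assumptions do not imply that $\hat V_T(\tau)$ is uniformly consistent. The proof shows instead that the set of $\tau$ on which the estimates misbehave has weight smaller than any prescribed exponential in $T$. Such a set is harmless because $\mathrm{LM}_T\le T$.

### 4.2. Examples

**EXAMPLE 2:** Given Assumption B(iii), Assumption C holds whenever $\mathcal T$ is a compact metric space and $\tau\mapsto h(Z_t,\tau)$ is continuous in probability. By comparison, the type IV condition of Andrews (1993, Sec. 5) requires a Euclidean parameter, a rate of continuity, and a supremum inside the expectation.

For instance, consider a test of cross-sectional constancy with $h(z,\tau)=1(z\in\tau)$, where $\tau$ ranges over a family of closed convex subsets of $[0,1]^d$ and $Z_t$ has a Lebesgue density. Blaschke's selection theorem and the fact that convex boundaries are null sets give Assumption C for every $d$. Theorem 3 therefore applies under Assumption B. Yet for $d\ge3$ the convex sets are not a Donsker class under the uniform distribution (Dudley (1982)).

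**EXAMPLE 3:** Theorem 3 does not extend to the classical Wald and LR statistics. Let $X_t=1$ and $g=0$. Let $(U_t,Z_t)$ be iid, with $U_t\sim N(0,1)$ independent of $Z_t$, which is uniform on $[0,1]$.

Let $\tau=(n,S,v)$, where $n\ge4$, $S$ is a collection of $n$ dyadic intervals of length $2^{-n}$, and $v\in[-1,1]^n$. Put $h(z,\tau)=v_i$ on the $i$-th interval of $S$ and $h(z,\tau)=z$ elsewhere. The intervals have total length $n2^{-n}$, which is at most $1/4$ and tends to zero. So Assumptions B and C hold. Let $J$ charge every $(n,S)$, with $v$ uniform given $(n,S)$.

The Wald and LR statistics are $TR^2/(1-R^2)$ and $-T\log(1-R^2)$, where $R^2$ is the squared sample correlation of $Y_t$ and $h(Z_t,\tau)$. Fix $T\ge3$. Almost surely, $Z_1,\dots,Z_T$ lie in distinct intervals of some $S$. For that $(n,S)$, the vector $(h(Z_t,\tau))_{t\le T}$ is uniform on $[-1,1]^T$.

The set $\{1-R^2\le\varepsilon\}$ contains a neighborhood, of width proportional to $\sqrt\varepsilon$, of a disc in the plane spanned by $(1,\dots,1)$ and $(Y_1,\dots,Y_T)$. Its weight is therefore at least a positive random multiple of $\varepsilon^{(T-2)/2}$. Letting $\varepsilon\to0$ shows that the exponential Wald statistic is a.s. infinite for every $\lambda>0$, and that the exponential LR statistic is a.s. infinite for $\lambda=1$. The LM test remains valid.

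## 5. CONCLUSION

For iid scores under Assumption A, the behavior of average exponential statistics over all weights is governed by $\Lambda$, a measure of noncompactness of the class of scores. Total boundedness suffices for every exponent, and it continues to suffice for the feasible LM test under Assumption B. Two cases are not settled here. One is the boundary $\lambda\Lambda=1$ when $\chi^2<\Lambda$. The other is the exact critical exponent for the statistic (4.2) when Assumption C fails.

## APPENDIX

**LEMMA 1:** *Let $Q_T$ and $Q$ be nonnegative jointly measurable processes on $\mathcal T$, with the fidi distributions of $Q_T$ converging to those of $Q$. Put $I_T=\int e^{\lambda Q_T/2}dJ$ and $I=\int e^{\lambda Q/2}dJ$.*

*(a) If $\int e^{\lambda'Q_T/2}dJ=O_p(1)$ for some $\lambda'>\lambda$, then $I<\infty$ a.s. and $I_T\to_dI$.*

*(b) If $I=\infty$ a.s., then $I_T\to_p\infty$.*

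**PROOF:** Define $I_T(n)$ and $I(n)$ with $Q_T\wedge n$ and $Q\wedge n$ in place of $Q_T$ and $Q$. These variables are bounded. By Fubini's theorem and dominated convergence, every moment of $I_T(n)$ converges to that of $I(n)$. So $I_T(n)\to_dI(n)$. Also $I(n)\uparrow I$ and $I_T\ge I_T(n)$. This proves (b), and shows that $I<\infty$ a.s. when $I_T=O_p(1)$. Finally,

$$0\le I_T-I_T(n)\le e^{-(\lambda'-\lambda)n/2}\int e^{\lambda'Q_T/2}dJ,$$

so (a) follows from Billingsley (1968, Thm. 4.2). □

**LEMMA 2:** *Let $D$ be an event and $G$ a random $s$-vector.*

*(a) If $E1_De^{\theta'G}\le e^{v|\theta|^2/2}$ for all $\theta$, and $\lambda v<1$, then $E1_De^{\lambda|G|^2/2}\le(1-\lambda v)^{-s/2}$.*

*(b) The first hypothesis of (a) holds if $G=T^{-1/2}\sum_td_t$, the $d_t$ are square integrable martingale differences, and $\sum_t(|d_t|^2+E_{t-1}|d_t|^2)\le vT$ on $D$.*

**PROOF:** For (a), integrate over $\theta\sim N(0,\lambda I_s)$. For (b), put $x_t=\theta'd_t/\sqrt T$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $E_{t-1}e^{x_t-x_t^2/2}\le\exp(E_{t-1}x_t^2/2)$. Hence

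$$E\exp\sum_t\big(x_t-x_t^2/2-E_{t-1}x_t^2/2\big)\le1.$$

Restrict the expectation to $D$. □

**LEMMA 3:** *Under Assumption A, every sequence in $\mathcal T$ has a subsequence that generates a limit pair. Suppose $\{\tau_n\}$ generates $(W,\xi)$. Then $|\xi|\le\bar M(W)$ a.s., $E\xi=0$, and*

$$E\,a(W)\psi(m(W,\tau_n))\to E\,a(W)\psi(\xi)\tag{A.1}$$

*for all bounded measurable $a$ and continuous $\psi$ with $E\,|a(W)|\sup_{|x|\le\bar M(W)}|\psi(x)|<\infty$. Furthermore,*

$$\ell(W,\theta):=\log E(e^{\theta'\xi}\mid W)-\theta'E(\xi\mid W)\in\big[0,\ |\theta|^2\bar M^2(W)/2\big],\tag{A.2}$$

*and $\chi^2\le\Lambda\le E\bar M^2(W)$.*

**PROOF:** The first claim follows from tightness. For bounded $\psi$, (A.1) follows by approximating $a$ in $L^1(P)$ by bounded continuous functions. Taking $a=1(\bar M\le L)$ and $\psi(x)=1\wedge(|x|-L)^+$ for rational $L$ gives $|\xi|\le\bar M(W)$. The general case of (A.1) follows by restricting to $\{\bar M\le L\}$ and letting $L\to\infty$. In particular, $E\xi=0$.

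Jensen's inequality and Hoeffding's lemma give (A.2). Since $E\ell(W,\theta)=E\log E(e^{\theta'\xi}\mid W)$, we get $\Lambda\le E\bar M^2(W)$. As $x\to0$, $2x^{-2}E\ell(W,xu)\to E\,\mathrm{Var}(u'\xi\mid W)$ by dominated convergence. So $\chi^2\le\Lambda$. □

Below, $m_\tau=m(W,\tau)$, conditioning on a set $C$ means conditioning on $W\in C$, and cells of probability zero are ignored.

**LEMMA 4:** *Suppose Assumption A holds.*

*(a) For every $v>\Lambda$ and $L<\infty$, there is a finite partition $\mathcal P$ of $B=\{\bar M\le L\}$ such that, for all $\tau$ and $\theta$,*

$$K_{\mathcal P}(\tau,\theta):=\sum_{C\in\mathcal P}P(C)\Big[\log E(e^{\theta'm_\tau}\mid C)-\theta'E(m_\tau\mid C)\Big]\le v|\theta|^2/2.$$

*(b) For every $v>\chi^2$, there is a finite partition $\mathcal P$ of $R^k$ such that $\sum_CP(C)\mathrm{Var}(m_\tau\mid C)\le vI_s$ for all $\tau$.*

**PROOF:** (a) Let $\{\mathcal P_n\}$ be increasingly fine finite partitions that generate the Borel subsets of $B$. By Jensen's inequality, $K_{\mathcal P_n}$ is nonincreasing in $n$. If the claim fails, there are $\tau_n$ and $\theta_n\ne0$ with

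$$K_{\mathcal P_j}(\tau_n,\theta_n)>v|\theta_n|^2/2\quad\text{for all }j\le n.\tag{A.3}$$

Since $K_{\mathcal P}\le2L|\theta|$, the $\theta_n$ are bounded. Along a subsequence, $\theta_n\to\theta$, $\theta_n/|\theta_n|\to u$, and $\{\tau_n\}$ generates a limit pair $(W,\xi)$.

Suppose $\theta\ne0$. In (A.3), let $n\to\infty$ using (A.1), and then let $j\to\infty$ using bounded martingale convergence. This gives $E1_B\ell(W,\theta)\ge v|\theta|^2/2$. As $\ell\ge0$, we obtain $\Lambda\ge v$, a contradiction.

Suppose $\theta=0$. Because $|m_\tau|\le L$ on $B$,

$$K_{\mathcal P_j}(\tau_n,\theta_n)=\tfrac12\sum_{C\in\mathcal P_j}P(C)\mathrm{Var}(\theta_n'm_{\tau_n}\mid C)+O(|\theta_n|^3).$$

Divide by $|\theta_n|^2$ and take the same two limits. This gives $E1_B\mathrm{Var}(u'\xi\mid W)\ge v$, so $\Lambda\ge\chi^2\ge v$, again a contradiction.

(b) Take generating partitions of $R^k$. The matrix in question decreases under refinement. If the claim fails, there are $\tau_n$ and unit vectors $u_n$ with $\sum_{C\in\mathcal P_j}P(C)\mathrm{Var}(u_n'm_{\tau_n}\mid C)>v$ for all $j\le n$. Pass to a subsequence as above. Then (A.1) and $L^2$ martingale convergence give $\chi^2\ge v$. □

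**PROOF OF THEOREM 1:** (a) It suffices to prove the $O_p(1)$ claim. Applied to a slightly larger exponent, it yields the rest by the multivariate central limit theorem and Lemma 1(a).

Choose $v>\Lambda$, $\eta>0$, and $\varepsilon>0$ such that

$$v':=(1+\eta)^2v+5\varepsilon(1+\eta)/\eta\quad\text{satisfies}\quad\lambda(1+\eta)v'<1.$$

Choose $L$ so that $F=\bar M1(\bar M>L)$ has $EF^2<\varepsilon$. Take $B$ and $\mathcal P$ from Lemma 4(a), and let $T_C$ be the number of observations in cell $C$. Then $\nu_T=\nu_T^{(1)}+\nu_T^{(2)}+\nu_T^{(3)}$, where

$$\begin{aligned}
\nu_T^{(1)}(\tau)&=T^{-1/2}\sum_C\big(T_C-TP(C)\big)E(m_\tau\mid C),\\
\nu_T^{(2)}(\tau)&=T^{-1/2}\sum_t\sum_C1(W_t\in C)\big(m(W_t,\tau)-E(m_\tau\mid C)\big),\\
\nu_T^{(3)}(\tau)&=T^{-1/2}\sum_td_t,\qquad d_t=m(W_t,\tau)1(W_t\notin B)-Em_\tau1(W\notin B).
\end{aligned}$$

Since $\mathcal P$ is finite and $|E(m_\tau\mid C)|\le L$, we have $\sup_\tau|\nu_T^{(1)}|=O_p(1)$.

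Let $D_1$ be the event that $T_C\le(1+\eta)TP(C)$ for all $C$. Let $D_2$ be the event that $\sum_tF^2(W_t)\le\varepsilon T$. Neither depends on $\tau$, and both hold wp→1.

Condition on the member of $\mathcal P\cup\{B^c\}$ that contains each observation. The observations remain independent, $D_1$ is determined, and each bracket in $K_{\mathcal P}$ is nonnegative. Therefore

$$E1_{D_1}e^{\theta'\nu_T^{(2)}(\tau)}\le\exp\big((1+\eta)TK_{\mathcal P}(\tau,\theta/\sqrt T)\big)\le e^{(1+\eta)v|\theta|^2/2}.$$

Next, $|d_t|^2+E|d_t|^2\le2F^2(W_t)+3\varepsilon$. By Lemma 2(b),

$$E1_{D_2}e^{\theta'\nu_T^{(3)}(\tau)}\le e^{5\varepsilon|\theta|^2/2}.$$

Put $G_T=\nu_T^{(2)}+\nu_T^{(3)}$ and $D=D_1\cap D_2$. Hölder's inequality, with exponents $1+\eta$ and $(1+\eta)/\eta$, gives $E1_De^{\theta'G_T(\tau)}\le e^{v'|\theta|^2/2}$. By Lemma 2(a) and Fubini's theorem,

$$E1_D\int e^{\lambda(1+\eta)|G_T(\tau)|^2/2}dJ_T(\tau)\le\big(1-\lambda(1+\eta)v'\big)^{-s/2}.\tag{A.4}$$

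Uniformly in $\tau$, $|\nu_T+\Delta_T|^2\le(1+\eta)|G_T|^2+O_p(1)$. The claim now follows from (A.4) and Markov's inequality.

(b) Choose $\lambda_1<\lambda$, a sequence $\{\tau_n\}$ that generates a limit pair $(W,\xi)$, and a vector $\theta$ such that

$$2a:=E\log\varphi(W)-\frac{|\theta|^2}{2\lambda_1}>0,\qquad\text{where }\varphi(W)=E(e^{\theta'\xi}\mid W).$$

Note that $|\log\varphi|\le|\theta|\bar M$, which is integrable. The functions $f_n=\exp(\theta'm(\cdot,\tau_n)-|\theta|\bar M)$ take values in $(0,1]$. By (A.1), they converge weakly in $L^2(P)$ to $f=\varphi e^{-|\theta|\bar M}>0$.

Fix $T$. Testing against product functions shows that $\prod_{t\le T}f_n(w_t)\to\prod_{t\le T}f(w_t)$ weakly in $L^2(P^T)$. By Mazur's lemma, some sequence of finite convex combinations converges in norm, and hence in probability. The limit is positive. So there is a finitely supported weight $J_T$ such that, with probability at least $1-1/T$,

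$$\int\exp\big(\sqrt T\,\theta'\nu_T(\tau)\big)\,dJ_T(\tau)\ge\tfrac12\prod_{t\le T}\varphi(W_t).$$

Use $\lambda_1|x|^2/2\ge\sqrt T\,\theta'x-T|\theta|^2/(2\lambda_1)$ and the law of large numbers to get

$$\int e^{\lambda_1|\nu_T|^2/2}dJ_T\ge\exp\big(T(2a+o_p(1))\big).$$

Uniformly in $\tau$, $\lambda|\nu_T+\Delta_T|^2\ge\lambda_1|\nu_T|^2-O_p(1)$. The weight $J=\sum_{T\ge1}J_T/(T(T+1))$ therefore has the stated property. □

**PROOF OF THEOREM 2:** Part (a) is contained in Lemma 3.

(b) If $\mathcal M$ is totally bounded, every sequence in it has an $L^2$-convergent subsequence. Then $\xi$ is a function of $W$ in every limit pair, so $\Lambda=0$. By (a), $\Lambda=0$ implies $\chi=0$.

Suppose $\chi=0$. Every sequence has a subsequence that generates a limit pair of the form $(W,\bar m(W))$. By (A.1), this subsequence converges weakly to $\bar m$ in $L^2(P)$, and its norms converge to the norm of $\bar m$. So it converges in norm, and $\mathcal M$ is totally bounded.

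(c) Suppose $\lambda\chi^2<1$. Choose $v>\chi^2$ and $\eta>0$ with $\lambda(1+\eta)v<1$, and take $\mathcal P$ from Lemma 4(b). Write

$$\nu(\tau)=\sum_CE(m_\tau\mid C)\,G_C+\nu^\perp(\tau),\qquad G_C=\sum_iN_i\,E[1_Cb_i].$$

The finite sum is a.s. bounded in $\tau$. The vector $\nu^\perp(\tau)$ is centered Gaussian with covariance at most $vI_s$. Hence $E\int e^{\lambda(1+\eta)|\nu^\perp|^2/2}dJ<\infty$, and so $A(\lambda,J)<\infty$ a.s.

Now suppose $\lambda\chi^2\ge1$, and fix $i\ge1$. Let $N\sim N(0,1)$. Choose a limit pair, generated by $\{\tau_n\}$, and a unit vector $u$ such that $\sigma^2=E\,\mathrm{Var}(u'\xi\mid W)$ satisfies $Ee^{\lambda\sigma^2N^2/2}>4^i$.

By (A.1), $y_n=u'm(\cdot,\tau_n)-E(u'\xi\mid W=\cdot)$ converges weakly to zero in $L^2(P)$, and $Ey_n^2\to\sigma^2$. After passing to a subsequence, we may assume that $|Ey_ny_j|\le2^{-n}$ for $j<n$. For each fixed $r$, it follows that

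$$\big(u'\nu(\tau_{n+1}),\dots,u'\nu(\tau_{n+r})\big)\to_d\big(G_0+\sigma N^{(1)},\dots,G_0+\sigma N^{(r)}\big),$$

where the $N^{(j)}$ are iid $N(0,1)$ and independent of the Gaussian variable $G_0$. As $r\to\infty$, almost surely,

$$r^{-1}\sum_{j\le r}e^{\lambda(G_0+\sigma N^{(j)})^2/2}\to E\big(e^{\lambda(G_0+\sigma N)^2/2}\mid G_0\big)\ge Ee^{\lambda\sigma^2N^2/2}>4^i.$$

The first inequality uses the symmetry of $N$. Take $r$ large and then $n$ large. The uniform weight $J_i$ on $\tau_{n+1},\dots,\tau_{n+r}$ then satisfies $P(A(\lambda,J_i)>4^i)\ge1-2^{-i}$.

For $J=\sum_i2^{-i}J_i$, the Borel–Cantelli lemma gives $A(\lambda,J)=\infty$ a.s. Lemma 1(b) completes the proof. □

**PROOF OF THEOREM 3:** Write $\|x\|_T^2=T^{-1}\sum_t|x_t|^2$, $H_t=H(Z_t)$, and

$$w_t^2=1+U_t^2+E(U_t^2\mid\mathcal F_{t-1}).$$

The sequence $(w_t,H_t)$ is stationary and ergodic, with $Ew_t^2H_t^2<\infty$.

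*Step 1: Fidi convergence.* The least squares estimator satisfies $\hat\delta-\delta_0=O_p(T^{-1/2})$. Stationarity and finite second moments give $\max_{t\le T}(|X_t|+|g(Z_t)|)=o_p(\sqrt T)$. Hence

$$\sum_t(\hat U_t-U_t)^2=O_p(1),\qquad\max_{t\le T}|\hat U_t-U_t|=o_p(1).\tag{A.5}$$

For fixed $\tau$ and $\tau'$, the ergodic theorem then gives

$$S_T(\tau)=T^{-1/2}\sum_tU_t\tilde h_t(\tau)+E\tilde h_t(\tau)g(Z_t)+o_p(1),$$

$$T^{-1}\sum_t\hat U_t^2\hat h_t(\tau)\hat h_t(\tau')'\to_pEU_t^2\tilde h_t(\tau)\tilde h_t(\tau')'.$$

By the central limit theorem for stationary ergodic martingale differences (Billingsley (1968, Thm. 23.1)), the fidi distributions of $\mathrm{LM}_T$ converge to those of $|\nu+\mu|^2$. Given the data, $S_T^*$ is Gaussian. So the conditional fidi distributions of $\mathrm{LM}_T^*$ converge in probability to those of $|\nu|^2$.

In Steps 2 and 3 we show that, under Assumption C, for every $K>0$,

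$$\int e^{K\,\mathrm{LM}_T}dJ=O_p(1)\quad\text{and}\quad\int e^{K\,\mathrm{LM}_T^*}dJ=O_p(1).\tag{A.6}$$

*Step 2: The exceptional set.* Fix $\eta,\zeta\in(0,1)$. For $\varepsilon>0$, let $\pi$ send each $\tau$ to the first nearest member of a finite $\varepsilon$-net for the class in Assumption C. This map is measurable. Put

$$r_t(\tau)=h(Z_t,\tau)-h(Z_t,\pi\tau),\qquad\mathcal G_T=\{\tau:\|wr(\tau)\|_T\le\eta\}.$$

We claim that, for $\varepsilon$ small enough,

$$\liminf_TP\big(J(\mathcal G_T^c)\le e^{-3KT}\big)\ge1-\zeta.\tag{A.7}$$

For $L\ge1$ and $a>0$,

$$\|wr(\tau)\|_T^2\le4\|wH1(wH>L)\|_T^2+a^2\|w\|_T^2+\frac{4L^2}T\sum_t1(|r_t(\tau)|>a).$$

Choose $L$ and $a$ so that the first two terms, which involve neither $\tau$ nor $\varepsilon$, sum to less than $\eta^2/2$ wp→1. Put $\gamma=\eta^2/(8L^2)$ and $F_\tau=\{z:|h(z,\tau)-h(z,\pi\tau)|>a\}$. On the event just described, every $\tau\notin\mathcal G_T$ has $\sum_t1(Z_t\in F_\tau)>\gamma T$. Also $P(Z_t\in F_\tau)\le\varepsilon^2/a^2$.

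Choose $q$ with $\beta_Z(q)\le\gamma\zeta/2$. We use Berbee's (1979) coupling in the following form. Given random vectors $V_1,\dots,V_n$, there exist, on an extension of the probability space, independent vectors $V_i^*$ with the same marginal laws such that $P(V_i\ne V_i^*)$ is at most the absolute regularity coefficient between $(V_1,\dots,V_{i-1})$ and $V_i$.

Apply this to each residue class of $t$ modulo $q$. We obtain $Z_t^*$ that are iid within each class and satisfy $P(Z_t^*\ne Z_t)\le\beta_Z(q)$. By Markov's inequality, with probability at least $1-\zeta$ there are at most $\gamma T/2$ mismatches. On both events together, every $\tau\notin\mathcal G_T$ satisfies

$$\sum_t1(Z_t^*\in F_\tau)>\gamma T/2.\tag{A.8}$$

If (A.8) holds, some residue class contributes more than $\gamma T/(2q)$ to the sum. For fixed $\tau$ and $\varepsilon<a$, a union bound over classes and their subsets shows that (A.8) has probability at most

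$$q\,2^T(\varepsilon^2/a^2)^{\gamma T/(2q)}.$$

This is at most $qe^{-4KT}$ when $\varepsilon$ is small. By Fubini's theorem and Markov's inequality, the set of $\tau$ satisfying (A.8) has weight at most $e^{-3KT}$ wp→1. This proves (A.7).

Let $\Pi_\tau$ be the orthogonal projection onto the columns of the matrix with rows $\hat U_t\hat h_t(\tau)'$. Then $\mathrm{LM}_T=|\Pi_\tau(1,\dots,1)'|^2\le T$. Likewise, $\mathrm{LM}_T^*=|\Pi_\tau(e_1,\dots,e_T)'|^2\le\sum_te_t^2$, which is at most $2T$ wp→1. So, on the event in (A.7), $\mathcal G_T^c$ contributes at most $e^{-KT}$ to each integral in (A.6), wp→1.

*Step 3: The remaining set.* Let $\hat r_t(\tau)=\hat h_t(\tau)-\hat h_t(\pi\tau)$, which is the least squares residual of $r_t(\tau)$ on $X_t$. The coefficient in that regression has norm at most

$$\Big\|\big(T^{-1}\textstyle\sum_tX_tX_t'\big)^{-1}\Big\|\,\|X\|_T\,\|r(\tau)\|_T.$$

By (A.5), $|\hat U_t|\le2w_t$ for all $t\le T$ wp→1. So there is a constant $C_0\ge1$, not depending on $\eta$ or $\pi$, such that wp→1

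$$\|\hat U\hat r(\tau)\|_T\le C_0\eta\quad\text{for all }\tau\in\mathcal G_T.\tag{A.9}$$

Fix $\eta$ so that $C_0\eta\le\sqrt\kappa/4$ and $16KC_0^2\eta^2<\kappa$. Then choose $\pi$ as in Step 2.

The estimator $\hat V_T$ is consistent at the finitely many net points. By (A.9) and the triangle inequality, wp→1 we have, for all $\tau\in\mathcal G_T$ and all unit vectors $u$,

$$(u'\hat V_T(\tau)u)^{1/2}\ge(u'\hat V_T(\pi\tau)u)^{1/2}-C_0\eta\ge\sqrt\kappa/2.$$

Thus $\mathrm{LM}_T\le4|S_T|^2/\kappa$ and $\mathrm{LM}_T^*\le4|S_T^*|^2/\kappa$ on $\mathcal G_T$.

Put $G_T(\tau)=T^{-1/2}\sum_tU_tr_t(\tau)$. Since $\sum_t\hat U_tX_t=0$,

$$S_T(\tau)=G_T(\tau)+T^{-1/2}\sum_tU_th(Z_t,\pi\tau)+T^{-1/2}\sum_t(\hat U_t-U_t)h(Z_t,\tau).$$

The second term is $O_p(1)$ uniformly in $\tau$ because the net is finite. So is the third, by (A.5) and the Cauchy–Schwarz inequality. Hence $K\,\mathrm{LM}_T\le(8K/\kappa)|G_T|^2+O_p(1)$ uniformly on $\mathcal G_T$, wp→1.

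For fixed $\tau$, Lemma 2 applies with $d_t=U_tr_t(\tau)$, $D=\{\tau\in\mathcal G_T\}$, and $v=\eta^2$. It gives

$$E\int_{\mathcal G_T}e^{(8K/\kappa)|G_T(\tau)|^2}dJ(\tau)\le(1-16K\eta^2/\kappa)^{-s/2}.$$

Similarly, $S_T^*(\tau)=S_T^*(\pi\tau)+T^{-1/2}\sum_te_t\hat U_t\hat r_t(\tau)$. The first term is uniformly $O_p(1)$. Given data satisfying (A.9), and for $\tau\in\mathcal G_T$, the second is centered Gaussian with covariance at most $C_0^2\eta^2I_s$. The same bound therefore holds conditionally, with $C_0\eta$ in place of $\eta$.

So $\mathcal G_T$ contributes $O_p(1)$ to both integrals. As $\zeta$ is arbitrary, (A.6) follows.

*Step 4: Conclusions.* Part (a) follows from Step 1, (A.6), and Lemma 1(a).

For (b), repeat the proof of Lemma 1 conditionally on the data. The conditional moments of the truncated integrals converge in probability, by Step 1, Fubini's theorem, and dominated convergence. The truncation error is small in joint probability by (A.6), and hence in conditional probability. This gives the stated convergence.

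To rule out atoms, write $\nu(\tau)=\sum_iN_ic_i(\tau)$ as in Section 2. Since $\sum_i|c_i(\tau)|^2=s$, some $c_i$ is nonzero on a set of positive weight. Given the other $N_j$, $A(\lambda,J)$ is a strictly convex function of $N_i$ on the interval where it is finite. It therefore takes each finite value at most twice. So its law has no atoms, and the statement about rejection probabilities follows.

For (c), note that the class $\{m(\cdot,\tau)\}$ of Section 4 satisfies Assumption A(ii), and that

$$U_th(Z_t,\tau)=V(\tau)^{1/2}m(W_t,\tau)+\Gamma(\tau)U_tX_t,$$

with $V$ and $\Gamma$ bounded. If $\{m(\cdot,\tau)\}$ were totally bounded in $L^2$, then $\{U_th(Z_t,\tau)\}$ would be too. As $E(U_t^2\mid Z_t)>0$, every sequence $h(Z_t,\tau_n)$ would then have a subsequence that is Cauchy in probability. By the envelope condition, that subsequence would be Cauchy in $L^2$. This contradicts the failure of Assumption C.

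Hence $\chi>0$ by Theorem 2(b). For $\lambda\ge1/\chi^2$, Theorem 2(c) supplies a weight $J$ with $A(\lambda,J)=\infty$ a.s. Step 1 and Lemma 1(b) give the result. □
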